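# Nonconvex Matrix Sensing at the Degrees-of-Freedom Limit beyond Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Wang and Liu proved that three factorization algorithms recover an $m\times n$ matrix of rank $k$ and bounded condition number from order $k^3n\log n$ sub-Gaussian measurements. We show that, after a new polynomial-time initialization, the same algorithms converge geometrically from $(1+\gamma)k(m+n-k)$ measurements, for any fixed $\gamma>0$ and large $n$. No method works with fewer than $k(m+n-k)$. The result holds for every rank, every condition number, and every sensing ensemble with independent, standardized, sub-exponential entries. These may be discrete, skewed or mildly sparse, and their laws need not be known. The main tool is a comparison theorem for adaptive queries to a randomly perturbed first order oracle.

## 1 Introduction

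Matrix sensing asks for a rank $k$ matrix $M^*\in\mathbb R^{m\times n}$, $m\le n$, given $d$ measurements $\langle A_i,M^*\rangle$. Such a matrix has
$$D=k(m+n-k)$$
degrees of freedom. For Gaussian $A_i$, $D+1$ measurements determine it, through an intractable rank minimization [Eldar et al., 2012]. Nuclear norm minimization succeeds with $O(D)$ sub-Gaussian measurements [Candès and Plan, 2011]. For square matrices with $k=o(n)$, its Gaussian threshold is $(3+o(1))D$ [Amelunxen et al., 2014].

Nonconvex methods optimize over factors $M=UV^\top$. Zhao, Wang and Liu [2015] analyze alternating exact minimization, alternating gradient descent and gradient descent together. Their Theorem 1 needs order $k^3n\log n$ sub-Gaussian measurements and a bounded condition number $\kappa$. For Gaussian measurements, order $\kappa^2D$ is now known to suffice for several spectrally initialized methods [Stöger and Zhu, 2024, Li and Huang, 2026, Wu et al., 2026]. Projected gradient steps, alone or as an initialization, give $CD$ with a large constant $C$ [Jain et al., 2010, Tu et al., 2016].

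The work closest to ours is Romanov and Gavish [2018]. They combine approximate message passing (AMP) with singular value shrinkage and observe recovery near $d=D$. They conjecture that this bound is asymptotically tight, and they observe the same transition for non-Gaussian entries. Rigorous universality results do not give this conclusion. They concern convex programs [Oymak and Tropp, 2018], Bayes errors at proportional rank [Xu et al., 2025], or a bounded number of AMP iterations with a matrix of comparable dimensions [Bayati et al., 2015, Chen and Lam, 2021]. Here the measurement matrix is $d\times mn$, with $d$ possibly of order $\sqrt{mn}$, and exact recovery takes unboundedly many iterations.

In this paper, we prove that $(1+\gamma)D$ measurements suffice for all three algorithms, whatever the laws of the independent light-tailed entries. We change only the initialization, and we assume nothing about the singular values or singular vectors of $M^*$. The main contribution is that this sharp threshold is attained efficiently without rotational invariance, for example with random signs.

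Several ingredients come from earlier work. The link between sensing and denoising is from the AMP literature [Donoho et al., 2013, Romanov and Gavish, 2018]. Gaussian conditioning is due to Bolthausen [2014] and Bayati and Montanari [2011]. Our denoising bound uses the shrinkers of Gavish and Donoho [2017], Efron and Morris [1972], Bun et al. [2016] and Troiani et al. [2022]. Treating singular values in stages goes back to Jain et al. [2013]. Dembo et al. [2021] combined a change of measure with Lindeberg replacement to prove universality for Langevin dynamics. In our dimensions the replacement errors are too large to add in absolute value, so we control their sum as a martingale.

We describe the algorithms in §2, state the results in §3, and prove them in §4. Noisy measurements are treated in §5. The lemmas are proved in the appendices.

**Notation:** We identify $\mathbb R^{m\times n}$ with $\mathbb R^N$, $N=mn$. The Euclidean or Frobenius norm is $\|\cdot\|$, the spectral and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$, and $\|\cdot\|_p$ is entrywise. We write $\sigma_j^*=\sigma_j(M^*)$ and $\kappa=\sigma_1^*/\sigma_k^*$. Constants $c,C$ may depend on the parameters $\gamma,\beta$ below, and $a\lesssim b$ means $a\le Cb\log^Cn$. A quantity is *negligible* if it decays faster than every power of $n$. All asymptotics are as $n\to\infty$, uniformly in $m$, $k$, $M^*$ and the ensemble.

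## 2 Matrix Sensing

Fix $\gamma\in(0,1]$ and let $d=\lceil(1+\gamma)D\rceil$. Any further measurements can be discarded. We observe $b_i=\langle A_i,M^*\rangle$ and set
$$R_i(X)=b_i-\langle A_i,X\rangle,\qquad \|\Delta\|_{\mathcal A}^2=\frac1d\sum_{i=1}^d\langle A_i,\Delta\rangle^2.$$
The objective is $\mathcal F(U,V)=f(UV^\top)$, where $f(X)=\frac12\|X-M^*\|_{\mathcal A}^2$ is computable from the data.

A *$V$-step* writes the current matrix as $\overline UV^\top$, with $\overline U$ made orthonormal by QR decomposition. It replaces $V$ by $\operatorname{argmin}\mathcal F(\overline U,\cdot)$ (an exact step) or by $V-\eta\nabla_V\mathcal F(\overline U,V)$ (a gradient step). A *$U$-step* is symmetric. In these terms, the update schemes of Zhao et al. are as follows.

**Algorithm 1.** Obtain $M^{(0)}$ from Algorithm 2. Run $T$ iterations of one scheme and output the result $M^{(T)}$.

- *Alternating exact minimization:* take an exact $V$-step, then an exact $U$-step.
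- *Alternating gradient descent:* take a gradient $V$-step, then a gradient $U$-step.
- *Gradient descent:* keep a pair $(X,X')$, initially $(M^{(0)},M^{(0)})$. Simultaneously replace $X$ by the gradient $U$-step from $X'$, and $X'$ by the gradient $V$-step from $X$. The result is $X$.

The initialization uses $\beta\in(0,\gamma/16]$, equal to $\gamma/16$ until §5, and
$$\mu=\gamma/8,\qquad \varrho=(1+2\beta)\sqrt{D/d},\qquad J=\lceil128\gamma^{-1}\log n\rceil,\qquad \ell=\lceil d/\log^2n\rceil,$$
$$s=\log^{-4}n,\qquad \lambda=n^{1/10}/\sqrt d,\qquad r=\min\{m,\lceil Lk\rceil\}.$$
Here $L=L(\beta)\ge1$ is the constant of Lemma 2. Note that $kn\le D\le d\le3D$ and $\sqrt{D/d}\le1-\gamma/4$. Hence $\varrho\le1-\gamma/8$ and $\varrho^J\le n^{-16}$. Below, $G,G_t,g_t$ are fresh standard Gaussian arrays, and $[X]_k$ is a best rank $k$ approximation of $X$.

**Algorithm 2 (Initialization).** Set $X=0$, and let $\delta$ be the least element of $2^{\mathbb Z}$ with $\delta\ge\|b\|/(\mu\sqrt d)$. While $\sigma_k(X)<n^3\delta$, perform the following stage.

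1. Let $\widehat U,\widehat V$ hold the singular vectors of $X$ with singular values at least $n^3\delta$. Let $W$ minimize $f$ over the linear space $\widehat{\mathcal T}$ of matrices $\widehat UV^\top+U\widehat V^\top$.
2. If $\sqrt{2f(W)}\le\mu\delta/4$, *accept* $W$ and set $X\leftarrow W$. Otherwise set $X\leftarrow\mathsf{Refine}([X+n^{13}\delta G]_k,\ n^{15}\delta)$.
3. Set $\delta\leftarrow\delta/2$.

Output $M^{(0)}=[X]_k$.

For $\mathsf{Refine}$, split the measurements into $3J$ validation batches of size $\ell$ and a main batch of size $d_0=d-3J\ell=(1-o(1))d$. Write the main batch as $b_0=AM^*$ with $A\in\mathbb R^{d_0\times N}$. For a validation batch $I$, let $\widehat E(X)=\ell^{-1}\sum_{i\in I}R_i(X)A_i$. Within a call, each execution of step 1, 4 or 6 takes a new batch. Different calls reuse the same data.

**Algorithm 3 ($\mathsf{Refine}(X_0,\delta_0)$).** For $t=0,\dots,J-1$, with $\delta_t=\varrho^t\delta_0$:

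1. Soft-threshold the entries of $\widehat E(X_t)$ at $2\lambda\delta_t$ to obtain $S_t$. Set $\widetilde X_t=X_t+S_t$.
2. Set $z_t=(b_0-A\widetilde X_t)/\delta_t+sg_t$. Orthonormalize $z_t$ against $p_0,\dots,p_{t-1}$ to obtain $p_t$.
3. Set $B_t=A^\top p_t+\sqrt2sG_t$.
4. Let $(c_0,\dots,c_t)$ be the last column of the upper triangular Cholesky factor of
$$\widehat\Gamma=\Big(\frac1{\ell\delta_u\delta_v}\sum_{i\in I}R_i(\widetilde X_u)R_i(\widetilde X_v)\Big)_{u,v\le t}+s^2I_{t+1}.$$
5. Compute the top $r$ singular pairs $(u_j,v_j)$ of $Y_t=\widetilde X_t+\delta_td_0^{-1/2}\sum_{u\le t}c_uB_u$.
6. Set $X_{t+1}=\sum_{j\le r}\langle X_t+\widehat E(X_t),u_jv_j^\top\rangle u_jv_j^\top$.

Output $X_J$.

Each stage takes polynomial time in real arithmetic. Its cost is dominated by one least squares problem and $O(\log n)$ gradient evaluations and singular value decompositions.

## 3 Convergence Analysis

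### 3.1 Main Idea

This subsection is informal.

#### 3.1.1 Ideal First Order Oracle

If $X$ were independent of the data, $X-\nabla f(X)$ would resemble $M^*+\tau Z$, with $Z$ standard Gaussian and $\tau=\|X-M^*\|/\sqrt d$. Such an observation can be denoised to error about $\tau\sqrt D$. An oracle of this kind therefore contracts the error by $\sqrt{D/d}$, which is below one exactly when $d>D$.

#### 3.1.2 Inexact First Order Oracle

For Gaussian $A$, the vector $A^\top p_t$ is nearly $\sqrt{d_0}$ times the $t$-th orthonormalized error, plus fresh Gaussian noise. Steps 4 and 5 reassemble the ideal oracle from these vectors.

For other ensembles we have no usable description of $A$ given past queries. We study the law of the answers instead. The injected noise gives the answers a smooth density. Step 1 removes large entries of the error, so that no entry of $A$ has much influence on this density, even when $M^*$ is sparse. The leading effect of skewness is reproduced by an auxiliary matrix that appears only in the proof.

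### 3.2 Main Results

**Assumption 1.** The entries of $A_1,\dots,A_d$ are independent. Each entry $\xi$ satisfies $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and $\mathbb E\exp(|\xi|/n^{1/30})\le2$.

For large $n$, this covers every fixed standardized sub-Gaussian or sub-exponential law. It also covers normalized sparse signs of density $n^{-1/16}$. The entries need not be identically distributed.

**Theorem 1.** For each $\gamma\in(0,1]$ there is $n_0$ with the following property. Let $n\ge n_0$ and $1\le k\le m\le n$, and fix any $M^*$ of rank $k$. Suppose Assumption 1 holds with
$$d=\lceil(1+\gamma)k(m+n-k)\rceil.$$
Then, with probability at least $1-n^{-10}$, Algorithm 2 stops after $O(\log(n\kappa))$ stages, and all three schemes of Algorithm 1 with $\eta=1/9$ satisfy
$$\|M^{(T)}-M^*\|\le\sigma_k^*\exp(-c_*\gamma^2T)\qquad\text{for all }T\ge0,$$
where $c_*>0$ is an absolute constant.

The leading constant in the sample size is optimal for every ensemble, by the following standard dimension count (Appendix A.2).

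**Proposition 1.** If $d<D$, then for any ensemble and any measurable, possibly randomized, decoder, almost every rank $k$ matrix is recovered with probability zero.

Unlike the restricted isometry theorem of Zhao et al., Theorem 1 concerns one fixed $M^*$. This is unavoidable in general. If $2k\le m\le n/2$ and $\gamma<1/3$, then $d<2kn$ for large $n$. Some nonzero matrix supported on $2k$ rows then has zero measurements, so two matrices of rank at most $k$ are indistinguishable.

## 4 Proof of Main Results

Throughout, $n$ is large, $K=n^{1/25}$ and $H=n^{1/3}$. Let $P,Q$ project onto the column and row spaces of $M^*$, and put $\Delta^\perp=(I-P)\Delta(I-Q)$. The tangent space $\mathcal T=\{\Delta:\Delta^\perp=0\}$ has dimension $D$.

**Lemma 1.** Outside an event of negligible probability, the ensemble coincides with one whose entries are independent, standardized and bounded by $K$. For the bounded ensemble, each of the following fails with negligible probability.

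(a) For a fixed batch $I$ and fixed $X,X'$,
$$\Big|\frac1\ell\sum_{i\in I}\langle A_i,X\rangle\langle A_i,X'\rangle-\langle X,X'\rangle\Big|\le\lambda\|X\|\|X'\|.\tag{1}$$

(b) Simultaneously for all $\Delta$,
$$\mu\|\Delta\|-2n^2\|\Delta^\perp\|\le\|\Delta\|_{\mathcal A}\le2\|\Delta\|+n^2\|\Delta^\perp\|.\tag{2}$$

See Appendix A.1. From now on the entries are bounded by $K$.

### 4.1 Proof of Theorem 1 (Refinement)

The next lemma, proved in Appendix C, shows that the leading singular pairs permit denoising with the sharp constant.

**Lemma 2.** For each $\beta\in(0,1)$ there are $L\ge1$ and $c>0$ such that the following holds for large $n$, with $r=\min\{m,\lceil Lk\rceil\}$. Let $\tau>0$ and let $Z$ be standard Gaussian. With probability at least $1-e^{-cn}$, for all $\Delta_1,\Delta_2$, the top $r$ singular pairs of $M^*+\tau Z+\Delta_1+\Delta_2$ satisfy
$$\operatorname{dist}\big(M^*,\operatorname{span}\{u_jv_j^\top\}_{j\le r}\big)\le(1+\beta)\tau\sqrt D+2L\big(\|\Delta_1\|+\sqrt{2r}\|\Delta_2\|_{\rm op}\big).$$

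Fix a deterministic $X_0$ of rank at most $k$ and $\delta_0>0$ with $\|X_0-M^*\|\le\delta_0$. Put $q_t=(M^*-\widetilde X_t)/\delta_t$. Let $A'\in\mathbb R^{d_0\times N}$ and $\zeta_t\in\mathbb R^N$ be independent standard Gaussian arrays. Since the $p_t$ are orthonormal, $A'^\top p_t$ is standard Gaussian given the past. We may therefore realize steps 2 and 3 as
$$z_t=Aq_t+sg_t,\qquad B_t=(A+sA')^\top p_t+s\zeta_t.\tag{3}$$
The main batch enters the algorithm only through this *transcript* $(z_t,B_t)_{t<J}$.

Call a vector $x$ *regular* if $\sum_l(|x_l|-\log n)_+^2\le8H$. For the analysis, we make the following checks in the order in which the quantities are computed.

- **(V)** Inequality (1) holds for the batch in use. In step 1 we check $M^*-X_t$ against all coordinate matrices, in step 4 all pairs $q_u,q_v$, and in step 6 $M^*-X_t$ against all $u_jv_j^\top$.
- **(R)** After step 2, $\sqrt{d_0}\,p_t/2$ is regular.
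- **(C)** After step 6, $\|X_{t+1}-M^*\|\le\varrho\delta_t$.

Let $\mathcal B$ be the event that some check fails and the first failure is of type (R) or (C).

Suppose no check has failed by the end of step 1. Each entry of $S_t$ then lies between zero and the corresponding entry of $M^*-X_t$, and is within $3\lambda\delta_t$ of that entry. It vanishes unless that entry exceeds $\lambda\delta_t$ in modulus, so $\|S_t\|_1\le\delta_t/\lambda$. Taking $q_t''=-S_t/\delta_t$, we get
$$\|q_t\|\le1,\quad\|q_t\|_\infty\le3\lambda,\quad q_t=q_t'+q_t'',\quad\|q_t'\|_*\le\sqrt{2r},\quad\|q_t''\|_1\le\sqrt d.\tag{4}$$

Let $\chi_{ij}=\mathbb EA_{ij}^3$, so that $|\chi_{ij}|\le K$. The *reference model* also generates the transcript by (3). In it, $A$ is standard Gaussian, and the $A'_{ij}$ are independent two-point variables with mean zero, variance one and third moment $\chi_{ij}/s^3$. Their values are the roots of $x^2-\chi_{ij}s^{-3}x-1$, so they are bounded by $K_1=1+K/s^3\lesssim K$.

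**Lemma 3.** For any fixed values of the validation batches, $\mathbb P_{\rm ref}(\mathcal B)\le e^{-H}$.

**Lemma 4 (Comparison).** For any fixed values of the validation batches,
$$\mathbb P(\mathcal B)\le2e^{H/4}\,\mathbb P_{\rm ref}(\mathcal B)+\varepsilon_n,$$
where $\varepsilon_n$ is negligible and does not depend on those values.

Both lemmas are proved in Appendix B. Each (V) check involves polynomially many matrices that are independent of its batch. By Lemma 1, these checks fail with negligible probability. We obtain the following corollary.

**Corollary 1.** For $X_0,\delta_0$ as above, $\|\mathsf{Refine}(X_0,\delta_0)-M^*\|\le n^{-16}\delta_0$, except with negligible probability.

### 4.2 Proof of Theorem 1 (Initialization)

Call $\delta\in2^{\mathbb Z}$ *critical* if $M^*$ has a singular value in $[\delta/n^3,(n^3+1)\delta]$. The critical values form a deterministic set of size $O(k\log n)\le n^2$, whatever $\kappa$ is.

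**Lemma 5.** Suppose (2) holds and a stage begins with $\|X-M^*\|\le\delta$. If $W$ is accepted, then $\|W-M^*\|\le\delta/2$. If $\delta$ is not critical, then $W$ is accepted.

See Appendix D.1. Fix a critical $\delta$. Consider the event that the algorithm reaches this value with $\|X-M^*\|\le\delta$, calls $\mathsf{Refine}$, and obtains an error above $\delta/2$.

Given the measurements and the earlier stages, the laws of $X+n^{13}\delta G$ and $M^*+n^{13}\delta G$ are within $n^{-13}$ in total variation. The second matrix is independent of the measurements. Its rank $k$ truncation is within $2n^{13}\delta\|G\|\le n^{15}\delta$ of $M^*$, except with negligible probability. By Corollary 1, the event has probability at most $2n^{-13}$.

We exclude these events for all critical $\delta$, together with the failure of (2) and of the coupling in Lemma 1. The total probability is at most $n^{-10}$.

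Since $M^*\in\mathcal T$, the initial $\delta$ lies in $[\|M^*\|,4\|M^*\|/\mu]$. By Lemma 5 and induction, $\|X-M^*\|\le\delta$ holds throughout. The loop ends at the latest when $(n^3+1)\delta\le\sigma_k^*$, hence after $O(\log(n\kappa))$ stages. When it ends, $\sigma_k^*\ge(n^3-1)\delta$, so
$$\|M^{(0)}-M^*\|\le2\delta\le3n^{-3}\sigma_k^*.\tag{5}$$

### 4.3 Proof of Theorem 1 (The Three Update Schemes)

**Lemma 6.** Suppose (2) and (5) hold. From $M^{(0)}$, take $h$ steps that alternate between $V$ and $U$, each either exact or a gradient step with $\eta=1/9$. The result $X$ satisfies
$$\|X-M^*\|\le18\mu^{-1}n^{-3}\sigma_k^*\,(1+\mu^2/144)^{-\lfloor h/2\rfloor/2}.$$

See Appendix D.2. The alternating schemes produce $M^{(T)}$ by $2T$ such steps. Gradient descent interleaves two alternating sequences and produces $M^{(T)}$ by $T$ such steps. This proves Theorem 1. ∎

## 5 Extensions to Noisy Measurements

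Suppose now that $b_i=\langle A_i,M^*\rangle+\sigma\epsilon_i$, with independent standard Gaussian $\epsilon_i$. Suppose also that $\sigma$ and a bound $\delta\ge\|M^*\|$ are given. Run Algorithm 3 from $X_0=0$ with the schedule $\delta_0^2=\delta^2+\sigma^2$, $\delta_{t+1}^2=\varrho^2\delta_t^2+\sigma^2$.

**Theorem 2.** Fix $\gamma\in(0,1]$ and $\varepsilon>0$, and take $\beta$ sufficiently small. Under Assumption 1, except with negligible probability,
$$\|X_J-M^*\|^2\le(1+\varepsilon)\frac{\sigma^2D}{d-D}+n^{-32}\delta^2.$$

For comparison, least squares with a Gaussian design and known $\mathcal T$ has risk $\sigma^2D/(d-D-1)$.

*Proof.* Append $\epsilon_i$ to $A_i$, append $\sigma$ to each error $M^*-X$, and append $0$ to the test matrices of steps 1 and 6. The residuals are then noiseless measurements of the extended errors. Check (C) keeps the extended error below $\delta_{t+1}$, and (1) holds for the extended vectors with the same proof.

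In Lemma 3, the new coordinate adds one Gaussian column to $\widetilde A$. In Lemma 4, that column has the same law in both models and contributes nothing to the interpolation derivative. The other coordinates satisfy (4). Thus all checks pass except with negligible probability, and
$$\|X_J-M^*\|^2\le\varrho^2\delta_{J-1}^2\le\varrho^{2J}\delta^2+\sigma^2\varrho^2/(1-\varrho^2).$$
Finally, $\varrho^2/(1-\varrho^2)\to D/(d-D)$ uniformly as $\beta\to0$. ∎

## 6 Conclusion

For independent light-tailed measurements, factorization algorithms recover a low rank matrix as soon as the sample size exceeds the number of parameters by any fixed fraction. The result is asymptotic. The required $n_0$ is very large, and we report no experiments. The argument does not cover matrix completion.

## A Basic Probabilistic Lemmas

### A.1 Proof of Lemma 1

For an entry $\xi$, the number $\varepsilon=\mathbb E[\xi^2\mathbf 1_{|\xi|>K}]$ is negligible. If it is positive, let $\Omega$ be the union of $\{|\xi|>K\}$ and an independent event of probability $\varepsilon$. Then $\varepsilon\le\mathbb P(\Omega)\le2\varepsilon$ and $\mathbb E[\xi^2\mid\Omega]\le2$. On $\Omega$, replace $\xi$ by its conditional mean plus a random sign times its conditional standard deviation. This value has modulus at most $2$, and the first two moments are preserved.

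Each product in (1) has sub-exponential norm at most $CK^2\|X\|\|X'\|$. Bernstein's inequality gives failure probability at most $2\exp(-c\ell\lambda^2/K^4)$, which is negligible. This proves (a).

For (b), we follow the approach to subspace embeddings of Chenakkod et al. [2024] and use the spectrum universality theorem of Brailovskaya and van Handel [2024]:

> Let $X=Z_0+\sum_eZ_e$ be a symmetric $n'\times n'$ matrix, with $Z_0$ deterministic and the $Z_e$ independent, centered and symmetric, $\|Z_e\|_{\rm op}\le R$. Put $v^2=\|\mathbb E(X-Z_0)^2\|_{\rm op}$ and $v_*^2=\sup_{\|x\|=\|y\|=1}\mathbb E\langle x,(X-Z_0)y\rangle^2$. With probability at least $1-n'e^{-u}$, the spectra of $X$ and of a Gaussian matrix with the same mean and covariance are within Hausdorff distance $C(v_*u^{1/2}+R^{1/3}v^{2/3}u^{2/3}+Ru)$.

Let $F\in\mathbb R^{d\times D}$ represent $d^{-1/2}$ times the measurement map in an orthonormal basis of $\mathcal T$. Apply the theorem to
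$$X=\begin{pmatrix}I_d&F\\F^\top&0\end{pmatrix}.$$
Here $v=1$, $v_*\le2/\sqrt d$ and $R\le K/\sqrt d$. For $u=\log^2n$, the distance is $o(1)$.

The nonpositive eigenvalues of $X$ are $(1-\sqrt{1+4\sigma_j(F)^2})/2$, and the others are at least one. In the Gaussian case, all $\sigma_j(F)$ are within $\sqrt{D/d}+o(1)$ of one, except with negligible probability. The same therefore holds for our $F$, so $\sigma_j(F)\in[\mu,2]$. Also $\|\Delta\|_{\mathcal A}\le K\sqrt N\|\Delta\|\le n^2\|\Delta\|$ always. Splitting $\Delta=(\Delta-\Delta^\perp)+\Delta^\perp$ gives (2). ∎

### A.2 Proof of Proposition 1

Fix the sensing matrices and the decoder's random seed. The measurement map is analytic on the $D$-dimensional manifold of rank $k$ matrices. Its differential therefore has locally constant rank, at most $d<D$, on an open set of full measure. There, the fibers locally form a foliation of positive dimension. The recovered set meets each fiber at most once, so it is null by Fubini's theorem. Now integrate over the sensing matrices and the seed. ∎

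### A.3 Two Tail Bounds

**Lemma 7.** (a) Suppose $x$ has at most $n^3$ independent coordinates with $\mathbb P(|x_l|>u)\le2e^{-u^2/2}$. Then $x$ is regular with probability at least $1-2e^{-2H}$. Every regular $x\in\mathbb R^{n'}$ with $n'\ge n/2$ satisfies, for all $w$,
$$\|x\|_\infty\lesssim\sqrt H,\qquad\|x\|_4^4+\|x\|_6^6\lesssim n',\qquad\sum_lx_l^2w_l^2\lesssim\|w\|^2+H\|w\|_\infty^2.$$

(b) Suppose $\Theta\in\mathbb R^{m\times n}$ has independent centered entries with $\mathbb Ee^{|\Theta_j|/C_0}\le2$, for a constant $C_0$. With probability at least $1-e^{-\sqrt n}$, we have $\Theta=\Theta'+\Theta''$ with
$$\|\Theta'\|_\infty\le2\log^2n,\qquad\|\Theta'\|_{\rm op}\le C\sqrt n\log^2n,\qquad\|\Theta''\|\le C\sqrt n.$$

*Proof.* (a) Integrating the tail gives $\mathbb E\exp((|x_l|-\log n)_+^2/4)\le1+2e^{-\log^2n/2}$, and Markov's inequality gives regularity. The norm bounds follow by writing $|x_l|\le\log n+x_l'$ with $\|x'\|^2\le8H$, and using $H^3=n$.

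(b) Let $\Theta'_j$ be $\Theta_j\mathbf 1_{|\Theta_j|\le\log^2n}$ minus its mean, which is negligible. Hoeffding's inequality and a net give the operator bound with probability at least $1-e^{-n}$. Moreover,
$$\mathbb E\exp\big(|\Theta_j|\mathbf 1_{|\Theta_j|>\log^2n}/(2C_0)\big)\le1+2e^{-\log^2n/(2C_0)}.$$
So the removed entries have total modulus at most $4C_0\sqrt n$ with probability at least $1-2e^{-2\sqrt n}$. ∎

## B Lemmas for Theorem 1 (Refinement)

### B.1 Proof of Lemma 3

*Conditioning.* Condition on $A'$ and all $\zeta_t$. The matrix $\widetilde A=[A,g_0,\dots,g_{J-1}]$ is standard Gaussian. With $e_t$ the coordinate vectors of $\mathbb R^J$, we have $z_t=\widetilde A\widetilde q_t$ for $\widetilde q_t=(q_t,se_t)$. The $\widetilde q_t$ are linearly independent. Let $f_t$ be their Gram–Schmidt orthonormalization. Let $\Pi_t$ and $\Xi_t$ project onto the orthogonal complements of $\{p_u\}_{u<t}$ and $\{f_u\}_{u<t}$.

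The vectors $(\widetilde Af_u,\widetilde A^\top p_u)_{u<t}$ determine $f_t$. We claim that, given them, $\Pi_t\widetilde A\Xi_t$ is standard Gaussian between the two complements. This is true for $t=0$.

If it is true for $t$, then $\Pi_t\widetilde Af_t$ is standard Gaussian in the range of $\Pi_t$ and independent of $\Pi_t\widetilde A\Xi_{t+1}$. Its direction is $p_t$, because the $\widetilde Af_u$ with $u<t$ span the same space as the $p_u$ with $u<t$. Given this vector, $\Xi_{t+1}\widetilde A^\top p_t$ and $\Pi_{t+1}\widetilde A\Xi_{t+1}$ are independent and standard Gaussian on their ranges. This proves the claim for $t+1$.

Complete $\Xi_{t+1}\widetilde A^\top p_t$ to a vector $h_t$ by adding an independent standard Gaussian vector in $\operatorname{span}\{f_u\}_{u\le t}$. The $h_t$ are independent standard Gaussian vectors. Since $p_t\perp\widetilde Af_u$ for $u<t$,
$$\widetilde A^\top p_t=\|\Pi_t\widetilde Af_t\|\,f_t+\Xi_{t+1}h_t.\tag{6}$$
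Also, each $p_t$ is uniform on the sphere and independent of $(A',\zeta)$. Let $Z_t\in\mathbb R^{m\times n}$ consist of the first $N$ coordinates of $h_t$.

*Good events.* With probability at least $1-e^{-H}$, the following hold for all $t<J$.

1. $\|\widetilde A^\top p_t-\sqrt{d_0}f_t-h_t\|\le C\sqrt H$ and $\|Z_t\|\le2n$. This follows from (6) and chi-square tail bounds.
2. Check (R) passes. Indeed, $p_t$ has the law of $g/\|g\|$ for a standard Gaussian $g$. Apply Lemma 7(a) and $\mathbb P(\|g\|<\sqrt{d_0}/2)\le e^{-cd}$.
3. $\|A'^\top p_t+\zeta_t\|_{\rm op}\le C\sqrt n\log^2n$. Given $p_t$ satisfying (R), we have $K_1\|p_t\|_\infty\le1$. The entries are then independent with bounded sub-exponential norm, by Bernstein's inequality, and Lemma 7(b) applies.
4. The conclusion of Lemma 2 holds for $\tau Z=\delta_td_0^{-1/2}\sum_{u\le t}w_uZ_u$, for every $w\in n^{-2}\mathbb Z^{t+1}$ with $0<\|w\|\le2$. There are only $e^{O(\log^2n)}$ such $w$.

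*Contraction.* Assume these events, and assume that all checks before (C) in round $t$ have passed. Let $\Gamma$ be the Gram matrix of $\widetilde q_0,\dots,\widetilde q_t$. The last column $\bar c$ of its Cholesky factor satisfies $\widetilde q_t=\sum_u\bar c_uf_u$.

By (V), $\|\widehat\Gamma-\Gamma\|_\infty\le\lambda$. Both matrices have spectrum in $[s^2,2J]$. Along the segment between them, the Cholesky factor $R$ satisfies
$$\dot RR^{-1}+(\dot RR^{-1})^\top=R^{-\top}\dot\Gamma R^{-1}.$$
As $\dot RR^{-1}$ is triangular, $\|\dot R\|\le s^{-2}\sqrt{2J}\|\dot\Gamma\|$. Hence the vector $c$ of step 4 obeys $\|c-\bar c\|\lesssim\lambda$. Moreover, $s^2\le\|c\|^2=\widehat\Gamma_{tt}\le1+o(1)$.

Round $c$ to a nearest lattice point $w$. Since $\widetilde X_t+\delta_tq_t=M^*$, event 1 gives
$$Y_t=M^*+\delta_td_0^{-1/2}\sum_uw_uZ_u+\Delta_1+\Delta_2,$$
where
$$\|\Delta_1\|\lesssim\delta_t\big(\lambda+\sqrt{H/d}+1/n\big),\qquad\Delta_2=s\delta_td_0^{-1/2}\sum_uc_u(A'^\top p_u+\zeta_u).$$
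Event 3 and $rn\le Cd$ give $\sqrt r\|\Delta_2\|_{\rm op}\le Cs\sqrt J\,\delta_t\log^2n=o(\delta_t)$.

By (V), $X_{t+1}$ is within $\sqrt r\lambda\delta_t=o(\delta_t)$ of the projection of $M^*$ onto $\operatorname{span}\{u_jv_j^\top\}$. Event 4 now yields
$$\|X_{t+1}-M^*\|\le\big((1+\beta)\sqrt{D/d}+o(1)\big)\delta_t\le\varrho\delta_t.$$
So (C) passes, and $\mathcal B$ does not occur. ∎

### B.2 Proof of Lemma 4

Once a check fails, replace all query vectors $q_t,p_t$ not yet submitted in (3) by zero. This does not change $\mathcal B$. Every submitted query now satisfies (4) or (R), and is a function of the earlier answers.

*Step 1: interpolation.* Let $\mathsf N$ have density $(a_0+a_1x^2)\mathbf 1_{|x|\le\log n}$ with respect to $N(0,1)$, with $a_0,a_1$ chosen so that its mass and variance are one. Then $a_0-1$ and $a_1$ are negligible. Replace the Gaussian entries of $A'$ in the true model, and of $A$ in the reference model, by variables with law $\mathsf N$. The first change alters probabilities negligibly. The second multiplies them by at most two.

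Let $\xi=(\xi_e)$ list the entries of $(A,A')$. Denote their laws by $\mathsf P_e^1$ in the modified true model and by $\mathsf P_e^0$ in the modified reference model. All are supported in $[-K_1,K_1]$. The signed measure $\mathsf D_e=\mathsf P_e^1-\mathsf P_e^0$ annihilates polynomials of degree at most two. Its third moment is $\chi_{ij}$ for $A_{ij}$ and $-\chi_{ij}/s^3$ for $A'_{ij}$.

Under $\mathbb P_\theta$, let the $\xi_e$ be independent with laws $\mathsf P_e^0+\theta\mathsf D_e$, for $0\le\theta\le1$. It suffices to prove
$$\frac{d}{d\theta}\mathbb P_\theta(\mathcal B)\le\frac H4\,\mathbb P_\theta(\mathcal B)+n^5e^{-H},\tag{7}$$
since this gives $\mathbb P_1(\mathcal B)\le e^{H/4}(\mathbb P_0(\mathcal B)+n^5e^{-H})$.

*Step 2: the derivative is given by a martingale.* Realize $g_0,\zeta_0,g_1,\zeta_1,\dots$ as the endpoints of Brownian motions run one after another, each for unit time. Include $\xi$ in the initial sigma-field. Using the current values of these motions, define the continuous martingales
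$$x_{ij}=s^{-1}\sum_tp_{ti}\zeta_{tj},\qquad y_{ij}=s^{-1}\sum_tg_{ti}q_{tj}.$$
Write $[\,\cdot\,]$ for quadratic variation. Then $[x_{ij}+y_{ij}]=[x_{ij}]+[y_{ij}]$. Put $a_e=x_{ij}+y_{ij}$ for the entry $A_{ij}$, and $a_e=sx_{ij}$ for the entry $A'_{ij}$.

Given $\xi$, the density of the transcript is a product of Gaussian densities. For a fixed transcript, the queries do not depend on $\xi$. So changing $\xi_e$ to $\xi_e+w$ multiplies the density by the final value of $\exp(wa_e-w^2[a_e]/2)$. Differentiating the product law of $\xi$ gives
$$\frac{d}{d\theta}\mathbb P_\theta(\mathcal B)=\mathbb E_\theta[\mathbf 1_{\mathcal B}\Psi],\qquad\Psi=\sum_e\int e^{(z-\xi_e)a_e-(z-\xi_e)^2[a_e]/2}\,\mathsf D_e(dz).\tag{8}$$
As a process, $\Psi$ is a continuous martingale starting at zero, with
$$d\Psi=\sum_e\Phi_e\,da_e,\qquad\Phi_e=\int(z-\xi_e)\,e^{(z-\xi_e)a_e-(z-\xi_e)^2[a_e]/2}\,\mathsf D_e(dz).$$
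By (4) and (R), $[a_e]\lesssim H/d+\lambda^2$ always, so $K_1^2[a_e]=o(1)$. Each exponential in (8) thus has second moment at most two, and
$$(\mathbb E_\theta\Psi^2)^{1/2}\le Cn^4.\tag{9}$$

*Step 3: a good event for the noise.* Let $g_t^*,\zeta_t^*$ be the vectors of coordinatewise maximal moduli of the Brownian paths. For $i\le d_0$ and $u,v<J$, define the $m\times n$ matrices
$$\Theta^{iuv}_j=K^{-1}\chi_{ij}(\zeta_{uj}\zeta_{vj}-\mathbf 1_{u=v}),$$
using endpoints. Let $\mathcal G$ be the event that all $g_t^*,\zeta_t^*$ are regular and all $\Theta^{iuv}$ decompose as in Lemma 7(b). Then $\mathbb P_\theta(\mathcal G^c)\le CJe^{-2H}$. On $\mathcal G$, (4) gives
$$|\langle q_t,\Theta^{iuv}\rangle|\lesssim\sqrt{rn}+\sqrt d+\sqrt n\lesssim\sqrt d.\tag{10}$$

Define the envelopes
$$\bar x_{ij}=s^{-1}\sum_t|p_{ti}|(1+\zeta^*_{tj}),\qquad\bar y_{ij}=s^{-1}\sum_t(1+g^*_{ti})|q_{tj}|.$$
At all times they dominate $|x_{ij}|+[x_{ij}]^{1/2}$ and $|y_{ij}|+[y_{ij}]^{1/2}$. On $\mathcal G$, Lemma 7(a), (4) and (R) give
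$$\max\bar x_{ij}\lesssim H/\sqrt d\le n^{-1/6},\qquad\max\bar y_{ij}\lesssim\sqrt H\lambda\le n^{-1/6},$$
and
$$\sum_{ij}\bar x_{ij}^6\lesssim N/d^2\le1,\qquad\sum_{ij}\bar y_{ij}^4\lesssim d\lambda^2=n^{1/5},\qquad\sum_{ij}\bar y_{ij}^6\lesssim d\lambda^4\le1,$$
$$\sum_{ij}\bar x_{ij}^2\bar y_{ij}^2\lesssim(1+H^2/d)(1+H\lambda^2)\lesssim1.$$

*Step 4: the quadratic variation.* Work on $\mathcal G$. There $K_1(|a_e|+[a_e]^{1/2})=o(1)$. For $|w|\le2K_1$,
$$e^{wa_e-w^2[a_e]/2}=1+wa_e+\tfrac12w^2(a_e^2-[a_e])+O\big(|w|^3(|a_e|+[a_e]^{1/2})^3\big).$$
Let $\Phi_{ij}$ and $\Phi'_{ij}$ be the integrands for $A_{ij}$ and $A'_{ij}$. The moments of $\mathsf D_e$ yield
$$\Phi_{ij}=\tfrac12\chi_{ij}(x_{ij}^2-[x_{ij}])+O(\omega_{ij}),\qquad s\Phi'_{ij}=-\tfrac12\chi_{ij}(x_{ij}^2-[x_{ij}])+O(\omega_{ij}),\tag{11}$$
where $\omega_{ij}=K(\bar x_{ij}\bar y_{ij}+\bar y_{ij}^2)+K_1^4(\bar x_{ij}^3+\bar y_{ij}^3)$. By Step 3,
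$$\sum_{ij}\omega_{ij}^2\lesssim K^2n^{1/5}+K^8\lesssim n^{8/25}.$$

While $\zeta_t$ runs, the leading terms in (11) cancel. By Cauchy–Schwarz, $[\Psi]$ grows at rate
$$s^{-2}\sum_j\Big(\sum_ip_{ti}(\Phi_{ij}+s\Phi'_{ij})\Big)^2\lesssim n^{8/25}.$$

While $g_t$ runs, the rate is $s^{-2}\sum_i(\sum_jq_{tj}\Phi_{ij})^2$. The remainders again contribute $\lesssim n^{8/25}$. For the leading term,
$$\sum_jq_{tj}\chi_{ij}(x_{ij}^2-[x_{ij}])=Ks^{-2}\sum_{u,v<t}p_{ui}p_{vi}\langle q_t,\Theta^{iuv}\rangle.$$
By (10) and $\|p_u\|_4^4\lesssim1/d$, the sum over $i$ of the squares of these quantities is $\lesssim K^2$.

Therefore $[\Psi]\lesssim n^{8/25}$ on $\mathcal G$. Since $8/25<1/3$, this gives $[\Psi]\le H/64$. The exponential inequality for continuous martingales states that $\mathbb P(\Psi\ge a,\ [\Psi]\le v)\le e^{-a^2/(2v)}$. Hence $\mathbb P_\theta(\Psi>H/4)\le CJe^{-2H}$. By (9) and Cauchy–Schwarz, $\mathbb E_\theta[\Psi\mathbf 1_{\Psi>H/4}]\le n^5e^{-H}$. Together with (8), this proves (7). ∎

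## C Lemmas for Theorem 1 (Denoising)

By rescaling, we may take $Y=M+Z$, where $M$ has rank $k$ and $Z$ has independent $N(0,1/n)$ entries. Write $\sigma_i=\sigma_i(Y)$ and $y=m/n$. For an odd function $h$, let $h(Y)$ apply $h$ to the singular values.

If $h$ is $L$-Lipschitz, then so is $Y\mapsto h(Y)$ in Frobenius norm. To see this, apply to the symmetric dilations the identity
$$\|h(S)-h(S')\|^2=\sum_{i,j}\big(h(\lambda_i)-h(\lambda_j')\big)^2\langle w_i,w_j'\rangle^2,$$
where $(\lambda_i,w_i)$ and $(\lambda'_j,w'_j)$ are the eigenpairs of $S$ and $S'$.

For Lipschitz, piecewise smooth $h$, Stein's identity and the divergence formula of Candès et al. [2013] state that
$$\mathbb E\|h(Y)-M\|^2=\mathbb E\Big[\|Y-h(Y)\|^2+\frac2n\operatorname{div}h(Y)\Big]-m,\tag{12}$$
$$\operatorname{div}h(Y)=\sum_ih'(\sigma_i)+(n-m)\sum_i\frac{h(\sigma_i)}{\sigma_i}+\sum_{i\ne j}\frac{\sigma_ih(\sigma_i)-\sigma_jh(\sigma_j)}{\sigma_i^2-\sigma_j^2}\quad\text{a.e.}\tag{13}$$
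Write $\partial h(x,x')=(h(x)-h(x'))/(x-x')$. The last fraction in (13) is the average of $\partial h(\sigma_i,\pm\sigma_j)$. So every term in (13) has modulus at most $L$.

### C.1 The Small Singular Values

**Lemma 8.** $\mathbb E\sum_{j>k}\sigma_j^2\le(m-k)(n-k)/n$.

*Proof.* The function $\psi(Y)=\sum_{j>k}\sigma_j^2$ is the squared distance to a closed set, so $\|Y\|^2-\psi(Y)$ is convex. The singular part of the distributional Laplacian of $\psi$ is therefore nonpositive.

On the open set of full measure where the singular values are distinct and positive, $\nabla\psi=2(Y-[Y]_k)$. There (13) gives
$$\tfrac12\operatorname{div}\nabla\psi=(m-k)(n-k)-2\sum_{i\le k<j}\frac{\sigma_j^2}{\sigma_i^2-\sigma_j^2}\le(m-k)(n-k).$$
So this bound holds in the sense of distributions. Run the heat flow for time $1/n$ and use $\psi(M)=0$. ∎

### C.2 A Shrinker with the Sharp Risk

**Lemma 9.** For each $\beta\in(0,1)$ there are $\rho,L,c>0$ such that, for large $n$, some deterministic odd $L$-Lipschitz function $h$ satisfies
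$$\mathbb E\|h(Y)-M\|^2\le(1+\beta)D/n.$$
If $k\le\rho n$, then $h$ vanishes on $[0,\|Z\|_{\rm op}]$ with probability at least $1-e^{-cn}$. The function $h$ may depend on $M$.

*Proof. Small rank.* Put $\alpha=\beta/7$ and $x_+=1+\sqrt y$. Let $h_0=0$ on $[0,x_+]$, and let
$$h_0(x)=\sqrt{x^2-2(1+y)+(1-y)^2/x^2}\qquad(x\ge x_+).$$
This is the Gavish–Donoho shrinker. Take $h=(h_0-\alpha)_+$, extended to be odd.

We have $0\le(h_0^2)'\le2x$ and $0\le x^2-h_0^2\le2(1+y)$. Hence $h$ is $L_0$-Lipschitz with $L_0=1+2/\alpha$, and it vanishes for $x^2\le x_+^2+\alpha^2$. Also, for $x\ge0$,
$$(x-h)^2+2h(x-h_0)=x^2-h_0^2+(h-h_0)^2\le2(1+y)+\alpha^2.\tag{14}$$

The event $\Omega_1=\{\|Z\|_{\rm op}^2\le x_+^2+\alpha^2/2\}$ has probability at least $1-e^{-cn}$. By the Marchenko–Pastur law, it contains an event $\Omega_2$ of probability $1-o(1)$ on which
$$1-y+\frac2n\sum_{j\le m}\frac{x^2}{x^2-\sigma_j(Z)^2}\le x(x-h_0(x))+2\alpha\quad\text{for all }x\ge\sqrt{x_+^2+\alpha^2}.$$
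Uniformity in $x$ follows from equicontinuity. Uniformity in $m$ follows by passing to subsequences on which $y$ converges. If the limit is zero, the normalized sum is $O(y)$ on $\Omega_1$ and the bound is immediate.

Weyl's inequality gives $\sigma_{k+j}\le\sigma_j(Z)$. On $\Omega_1$, then, $h(\sigma_j)=0$ for $j>k$, and (13) has at most $D\le2kn$ nonzero terms, counted with multiplicity. On $\Omega_2$,
$$\frac1n\operatorname{div}h(Y)\le\frac{L_0k^2}n+2\alpha k+\sum_{i\le k}h(\sigma_i)\big(\sigma_i-h_0(\sigma_i)\big).$$
The left side is at most $2L_0k$ on $\Omega_1$ and at most $L_0m$ always. So $\Omega_2^c$ contributes $o(k)$ to its expectation.

Combine (12), (14) and Lemma 8 with $k(1+y)=(D+k^2)/n$. This gives
$$\mathbb E\|h(Y)-M\|^2\le\frac Dn+k\Big(\alpha^2+4\alpha+\frac{2(L_0+1)k}n+o(1)\Big).$$
Since $k\le D/n$, the lemma follows for $k\le\rho n$, where $\rho=\alpha/(2L_0+2)$.

*Large rank.* Let $k>\rho n$. Put $\varepsilon=\rho\beta/4$, $a=1-y$ and $p=(m-k)/n$. Let $\nu$ place mass $1/(2n)$ at each point $\pm\sigma_i$, and let $\bar\nu=\mathbb E\nu$. For $h(x)=x-g(x)$ with $g$ smooth and of bounded Lipschitz constant, (12) and (13) give
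$$\frac1n\mathbb E\|h(Y)-M\|^2=y-\mathcal J(g)+o(1),$$
$$\mathcal J(g)=2\,\mathbb E\iint\partial g\,d\nu\,d\nu+\int\Big(\frac{2ag}x-g^2\Big)d\bar\nu.$$
We have $y-p(p+a)=D/n^2>\rho$. So it suffices to find $g$, with Lipschitz constant depending only on $\varepsilon$, such that
$$\mathcal J(g)\ge p(p+a)-3\varepsilon-o(1).\tag{15}$$

Let $G(z)=\int(z-t)^{-1}d\bar\nu(t)$. For $b,\iota>0$ to be chosen, take
$$g=g_0+g_1,\qquad g_0(x)=\frac{ax}{x^2+\iota},\qquad g_1(x)=2\operatorname{Re}G(x+2\mathrm ib).$$
Both functions are odd, and $g_1$ is $L_1$-Lipschitz with $L_1=1/(2b^2)$. As $xg_0(x)$ increases with $x^2$, we have $\iint\partial g_0\,d\nu\,d\nu\ge0$. Moreover,
$$\frac{2ag}x-g^2=\frac{a^2}{x^2+\iota}-g_1^2+\iota\Big[\Big(\frac a{x^2+\iota}+\frac{g_1}x\Big)^2-\frac{g_1^2}{x^2}\Big]\ge\frac{a^2}{x^2+\iota}-g_1^2-\iota L_1^2.$$

Write $G(x+\mathrm ib)=u(x)-\mathrm i\pi\varphi(x)$. Then $\varphi=\mathcal P_b*\bar\nu$ and $g_1=2\mathcal P_b*u$, where $\mathcal P_b$ is the Poisson kernel. Jensen's inequality gives $\int g_1^2\,d\bar\nu\le4\int u^2\varphi$. If $G_\nu$ is the Stieltjes transform of $\nu$, direct substitution gives
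$$\iint\partial g_1\,d\nu\,d\nu=-2\operatorname{Re}\int G_\nu(t+2\mathrm ib)^2\,d\bar\nu(t).$$
The Gaussian Poincaré inequality bounds the variance of $G_\nu(t+2\mathrm ib)$ by $O(b^{-4}n^{-2})$, uniformly in $t$. By the Poisson formula for $\operatorname{Re}G^2$, the expectation of the last display is therefore $-2\int(u^2-\pi^2\varphi^2)\varphi+o(1)$.

Contour integration gives $\int G(x+\mathrm ib)^3dx=0$. Its imaginary part says that $3\int u^2\varphi=\pi^2\int\varphi^3$. Altogether,
$$\mathcal J(g)\ge\frac{4\pi^2}3\int\varphi^3+\int\frac{a^2}{x^2+\iota}\,d\bar\nu-\iota L_1^2-o(1).\tag{16}$$
The first term is the free Fisher information of Voiculescu [1993]. To bound it below, set
$$w_\theta(x)=\Big(4p+2a-x^2-\frac{a^2}{x^2+\theta}\Big)_+.$$
Young's inequality gives $\frac{4\pi^2}3\varphi^3\ge w_\theta\varphi-\frac1{3\pi}w_\theta^{3/2}$.

Now $w_0=(4p-(x-a/x)^2)_+$, and the map $x\mapsto x-a/x$ preserves Lebesgue measure. Hence $\int w_0^{3/2}=6\pi p^2$. The integral $\int w_\theta^{3/2}$ is jointly continuous in $(a,p,\theta)\in[0,1]^3$. We can therefore choose the following, in order and depending only on $\varepsilon$:

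- $\theta>0$ such that $\frac1{3\pi}\int w_\theta^{3/2}\le2p^2+\varepsilon$;
- $b>0$ such that $\|\mathcal P_b*w_\theta-w_\theta\|_\infty\le\varepsilon$, which is possible because $w_\theta$ is bounded and Lipschitz uniformly in $a,p$;
- $\iota\in(0,\theta]$ such that $\iota L_1^2\le\varepsilon$.

Then (16) yields
$$\mathcal J(g)\ge\int(4p+2a-x^2)_+\,d\bar\nu-2p^2-3\varepsilon-o(1).$$
Keep only the $m-k$ smallest singular values and apply Lemma 8. The integral is then at least $p(4p+2a)-p(p+a)$, which proves (15). ∎

### C.3 Proof of Lemma 2

Take $h$ from Lemma 9. Enlarge $L$ so that $L\ge1/\rho$, which makes $r=m$ when $k>\rho n$. Gaussian concentration and Lemma 9 show that, with probability at least $1-e^{-cn}$,
$$\|h(Y)-M\|\le(1+\beta)\sqrt{D/n}\qquad\text{and}\qquad h=0\text{ on }[0,\sigma_{r+1}],$$
where $\sigma_{m+1}=0$.

Let $Y'=Y+\Delta_1+\Delta_2$. Let $P_1,Q_1$ project onto the sums of the top $r$ left and right singular spaces of $Y$ and $Y'$. Compression by $P_1,Q_1$ preserves the top $r$ singular triples of both matrices and does not increase their other singular values. So $h(P_1YQ_1)=h(Y)$. Also,
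$$\varepsilon':=\|P_1(Y'-Y)Q_1\|\le\|\Delta_1\|+\sqrt{2r}\|\Delta_2\|_{\rm op}.$$
Thus $h(P_1Y'Q_1)$ is within $L\varepsilon'$ of $h(Y)$. By Mirsky's inequality, its components beyond the first $r$ have total norm at most $L\varepsilon'$. Deleting them leaves a matrix in the required span, within $2L\varepsilon'$ of $h(Y)$. ∎

## D Lemmas for Theorem 1 (Initialization and Update Schemes)

We use two geometric facts. First, let $E=X-M^*$. Let $\widehat P,\widehat Q$ project onto the singular vectors $\widehat U,\widehat V$ of $X$ whose singular values $\widehat\Sigma$ are at least $\omega>0$. Define $\widehat{\mathcal T}$ from them as in Algorithm 2. Then
$$\|W^\perp\|\le\frac{\|E\|}\omega\min\big\{2\|W\|,\ 2\|W-M^*\|+\|E\|\big\}\qquad(W\in\widehat{\mathcal T}).\tag{17}$$
Indeed, $(I-P)\widehat U=(I-P)E\widehat V\widehat\Sigma^{-1}$, so $\|(I-P)\widehat P\|_{\rm op}\le\|E\|/\omega$. The same holds on the right. Writing $W=\widehat PW+(I-\widehat P)W\widehat Q$ gives the first bound.

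For the second bound, let $\widehat M=M^*-(I-\widehat P)M^*(I-\widehat Q)$ be the projection of $M^*$ onto $\widehat{\mathcal T}$. It satisfies
$$\widehat M^\perp=-(I-P)\widehat PE(I-\widehat Q)(I-Q),$$
so $\|\widehat M^\perp\|\le\|E\|^2/\omega$. Now apply the first bound to $W-\widehat M$, whose norm is at most $\|W-M^*\|$.

Second, let $P_X,Q_X$ project onto the column and row spaces of a matrix $X$. If $M$ has least nonzero singular value $\sigma_{\min}(M)$, then
$$\|(I-P_X)M(I-Q_X)\|\le\|X-M\|^2/\sigma_{\min}(M).\tag{18}$$
This holds because the matrix on the left equals $(I-P_X)(M-X)M^\dagger(M-X)(I-Q_X)$.

### D.1 Proof of Lemma 5

If $W$ is accepted, then (2) and (17) with $\omega=n^3\delta$ give
$$\mu\delta/4\ge\mu\|W-M^*\|-\frac2n\big(2\|W-M^*\|+\delta\big).$$
Hence $\|W-M^*\|\le\delta/2$.

If $\delta$ is not critical, split the singular value decomposition as $M^*=M_1+M_2$. Here the $j$ nonzero singular values of $M_1$ exceed $(n^3+1)\delta$, and $\|M_2\|\le\delta n^{-5/2}$. By Weyl's inequality, exactly $j$ singular values of $X$ are at least $n^3\delta$. Also $\|[X]_j-M_1\|\le2\|X-M_1\|\le4\delta$.

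By (18), $\|M^*-\widehat M\|\le16\delta n^{-3}+\delta n^{-5/2}$. Then (2) gives
$$\|W-M^*\|_{\mathcal A}\le\|\widehat M-M^*\|_{\mathcal A}=O(\delta/\sqrt n),$$
so $W$ is accepted. ∎

### D.2 Proof of Lemma 6

Let $\mathcal N$ be the set of matrices of rank at most $k$ within $n^{-5/2}\sigma_k^*$ of $M^*$. All of them have rank exactly $k$. For $X\in\mathcal N$, let $\mathcal T_X$ be the tangent space at $X$, and put $E=X-M^*$. By (2) and (17) with $\omega=\sigma_k^*/2$,
$$\frac\mu2\|\Delta\|\le\|\Delta\|_{\mathcal A}\le3\|\Delta\|\qquad\text{for }\Delta\in\mathcal T_X\text{ and for }\Delta=E.\tag{19}$$

Let $E'=(I-P_X)E(I-Q_X)$. By (18), $\|E'\|\le n^{-5/2}\|E\|$, so $\|E'\|_{\mathcal A}\le\|E\|_{\mathcal A}/2$. Thus $\langle\nabla f(X),E-E'\rangle\ge\|E\|_{\mathcal A}^2/2$. Since $E-E'$ is the projection of $E$ onto $\mathcal T_X$, (19) gives
$$\|P_X\nabla f(X)\|^2+\|\nabla f(X)Q_X\|^2\ge\mu^2f(X)/8.\tag{20}$$

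Consider a $V$-step from $X\in\mathcal N$ to $X'$. It either minimizes $f$ on $\{\Delta:P_X\Delta=\Delta\}\subset\mathcal T_X$, or sets $X'=X-P_X\nabla f(X)/9$. By (19), the Hessian of $f$ on this subspace lies between $\mu^2/4$ and $9$. In both cases,
$$f(X')\le f(X)-\tfrac1{18}\|P_X\nabla f(X)\|^2,\qquad\|P_X\nabla f(X')\|\le\|P_X\nabla f(X)\|.\tag{21}$$
The same holds on the right for $U$-steps.

Since $X'-X\in\mathcal T_X$ and $f$ decreases, (19) and (5) give, by induction,
$$\|X'-M^*\|\le\frac6\mu\|E\|_{\mathcal A}\le\frac6\mu\|M^{(0)}-M^*\|_{\mathcal A}\le\frac{54}\mu n^{-3}\sigma_k^*.$$
All iterates therefore stay in $\mathcal N$. In particular $X'$ has rank $k$, so $P_{X'}=P_X$.

Let $X''$ result from the following $U$-step. Apply (21) to both steps and (20) at $X'$. This gives
$$f(X)-f(X'')\ge\frac{\mu^2}{144}f(X')\ge\frac{\mu^2}{144}f(X'').$$
The opposite order of steps is symmetric. So every two steps divide $f$ by at least $1+\mu^2/144$. The lemma now follows from (19) and (5). ∎
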